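\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\define}{\,\widehat{=}\,}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\oo}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QE}{\mathrm{QE}}
\newcommand{\Trans}{\mathrm{Trans}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Discovering Polynomial Relaxed Lyapunov Functions:\\
A Completeness Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Relaxed Lyapunov functions (RLFs) certify asymptotic stability by the
sign of their first non-zero Lie derivative. Liu, Zhan and Zhao showed
that, for a polynomial dynamical system, one first-order formula
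describes all RLFs in a given polynomial template. Their proof rests on
a fixed point theorem for ideals of Lie derivatives, and their formula
is constructed with Gr\"obner bases. In this paper, we prove the full
theorem with neither tool. We stop at the first Lie derivative that is
locally bounded by the preceding ones, and Taylor's formula shows that
stopping there loses nothing. Hilbert's basis theorem and Tarski's
theorem are retained. When the coefficients are real algebraic, the
stopping order can be found by quantifier elimination alone. It never
exceeds the original order, and the gap can be arbitrarily large.
\end{abstract}

\section{Introduction}

Lyapunov functions are the standard certificates of stability, and much
effort has gone into finding them automatically. In \cite{LZZ}, Liu,
Zhan and Zhao introduced a wider class of certificates, the
\emph{relaxed Lyapunov functions} (RLFs). The first Lie derivative of
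an RLF may vanish away from the equilibrium, provided that the first
non-zero one is negative. Their main result \cite[Theorem~20]{LZZ}
concerns a polynomial dynamical system (PDS) and a polynomial template.
It says that the parameters giving an RLF are exactly the solutions of
an explicit first-order formula over the reals.

Two issues arise in establishing this. Firstly, the definition of an
RLF involves infinitely many Lie derivatives, so one must show that
finitely many suffice, uniformly in the state and the parameters.
Secondly, to write the formula down one must find out how many. In
\cite{LZZ} the sequence is cut at the first order $N$ such that the
next derivative lies in the ideal generated by the first $N$. The first
issue is settled by a Fixed Point Theorem, which shows inductively that
all later derivatives stay in this ideal. The second is settled by the
theory of Gr\"obner bases.

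In this paper, we settle both issues by asking only that the
$(k+1)$-th Lie derivative be \emph{bounded}, on each ball, by a
constant multiple of the size of the first $k$. This is immediate for
$k=N$. It is enough, because near a zero of finite order a derivative
of a function is much larger than the derivatives before it. It is also
a first-order sentence, so for real algebraic coefficients it is
decided by the quantifier elimination that the method uses anyway.

Thus the Fixed Point Theorem and Gr\"obner bases are replaced by one
application of Taylor's formula along a trajectory. We still cite the
ascending chain condition and Tarski's theorem, which supply the number
$N$ and the operator $\QE$ occurring in the statement of the result.
The conclusion is also slightly stronger: the formula may be cut at an
order $K\le N$, and there are planar examples with $K=1$ and $N$
arbitrarily large.
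\newline

\noindent\textbf{Related Work.}
Ideals of Lie derivatives are used for invariant sets in
\cite{LZZinv,GP,GS} and for LaSalle's principle in \cite{GR}. A concise
account of the finiteness argument is given by Ghorbal and Sogokon
\cite[Section~3.1]{GS}. It too relies on the chain of ideals being
stationary after its first repetition, which is detected with Gr\"obner
bases. Liu and Fitzsimmons \cite{LF} use a chosen number of Lie
derivatives as a sufficient condition for stability.

The work closest to our argument is that of Novikov and Yakovenko
\cite{NY}, who restrict the ideal membership relation to a trajectory
and treat it as a linear differential equation. They also bound the
length of the chain explicitly, which is much harder than anything
needed here. Platzer and Tan \cite{PT18,PT20} turn the same relation
into a linear system, and use differential inequalities of Gr\"onwall
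type to prove invariance. Comparing Taylor expansions in a differential
inequality is a standard device of unique continuation; see for example
\cite{PWY}.

We claim none of these ideas. Our contribution is to let the inequality
itself define the stopping order, so that one condition gives both the
finiteness proof and the stopping test. We are not aware of an earlier
use of it for this purpose.

\noindent\textbf{Structure:}
Section~\ref{sec:foundations} fixes the notation and states the two
cited theorems. Section~\ref{sec:RLF} recalls RLFs.
Section~\ref{sec:main} contains the whole proof of the main result,
followed by an algorithm. Section~\ref{sec:example} compares the two
stopping orders, and Section~\ref{sec:conclusion} concludes.

\section{Theoretical Foundations}\label{sec:foundations}

\subsection{Polynomial Ideals and Quantifier Elimination}

Let $\xx=(x_1,\ldots,x_n)$ be state variables and
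$\uu=(u_1,\ldots,u_t)$ parameters. A \emph{template} is any polynomial
$p\in\RR[\uu,\xx]$, and $p_{\uu_0}$ denotes $p(\uu_0,\cdot)$ for
$\uu_0\in\RR^t$. The ideal $\langle h_1,\ldots,h_k\rangle$ consists of
all sums $\sum_j g_jh_j$ with $g_j\in\RR[\uu,\xx]$. For $r>0$, we write
$\mathcal B(\oo,r)$ for the open Euclidean ball of radius $r$ about the
origin.

We use Hilbert's basis theorem in the following form
\cite[Chapter~2]{CLO}.

\begin{theorem}[Ascending Chain Condition]\label{thm:acc}
Every increasing sequence of ideals in $\RR[\uu,\xx]$ is eventually
constant.
\end{theorem}

A \emph{formula} is built from real polynomial equations and
inequalities by Boolean connectives and quantifiers over $\RR$.

\begin{theorem}[Tarski \cite{Tarski}]\label{thm:tarski}
Every formula is equivalent to a quantifier-free one. If the
coefficients are real algebraic, such an equivalent can be computed; in
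particular, the truth of a sentence can be decided.
\end{theorem}

We denote by $\QE(\Phi)$ the set defined by a quantifier-free
equivalent of $\Phi$. It is the set of values of the free variables at
which $\Phi$ is true.

\subsection{Dynamical Systems and Lie Derivatives}

A PDS is a system $\dot\xx=\fb(\xx)$ with $\fb\in\RR[\xx]^n$. From each
initial point it has a unique smooth trajectory $\xx(s)$, defined at
least for small times $s$. The \emph{Lie derivatives} of a smooth
function $\sigma$ are $L^0_\fb\sigma=\sigma$ and
$L^{j+1}_\fb\sigma=\nabla(L^j_\fb\sigma)\cdot\fb$. By the chain rule,
\begin{equation}\label{eq:chain}
\frac{\mathrm d}{\mathrm ds}L^j_\fb\sigma(\xx(s))
=L^{j+1}_\fb\sigma(\xx(s)).
\end{equation}
For a template $p$ the gradient is taken in $\xx$ only, so
$L^j_\fb p\in\RR[\uu,\xx]$ and
$(L^j_\fb p)_{\uu_0}=L^j_\fb(p_{\uu_0})$. The stopping order of
\cite{LZZ} is
\[
N_{p,\fb}\define\min\{k\ge1\mid
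L^{k+1}_\fb p\in\langle L^1_\fb p,\ldots,L^k_\fb p\rangle\}.
\]
It exists by Theorem~\ref{thm:acc}, since the ideals displayed increase
with $k$.

\section{Relaxed Lyapunov Functions}\label{sec:RLF}

The notions of this section are due to \cite{LZZ}. From now on
$\dot\xx=\fb(\xx)$ is a PDS with $\fb(\oo)=\oo$.

\begin{definition}[Rank and Transverse Set]
The \emph{pointwise rank} $\gamma_{\sigma,\fb}(\xx)$ is the least
$m\ge1$ with $L^m_\fb\sigma(\xx)\ne0$, or $\infty$ if there is none.
The \emph{transverse set} $\Trans_{\sigma,\fb}$ consists of the points
$\xx$ whose rank $m$ is finite and satisfies $L^m_\fb\sigma(\xx)<0$.
\end{definition}

\begin{definition}[RLF]\label{dfn:rlf}
A smooth function $V$ is an \emph{RLF} in an open set $U\ni\oo$ if
\begin{enumerate}
\item[(a)] $V(\oo)=0$,
\item[(b)] $V>0$ on $U\setminus\{\oo\}$, and
\item[(c)] $U\setminus\{\oo\}\subseteq\Trans_{V,\fb}$.
\end{enumerate}
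\end{definition}

If an RLF exists, then $\oo$ is asymptotically stable
\cite[Theorem~13]{LZZ}. Indeed, (c) gives $L^1_\fb V\le0$ on $U$. By
(\ref{eq:chain}), a trajectory along which $L^1_\fb V$ vanishes
consists of points of infinite rank, so in $U$ it can only be the
equilibrium. LaSalle's principle \cite{Khalil} therefore applies. This
fact motivates the definition and is not used below.

\section{Discovering RLFs for PDSs}\label{sec:main}

Conditions (a) and (b) are already first-order. To make (c)
first-order, we need a common bound for all finite ranks.

\subsection{Bounding the Pointwise Rank}

For $k\ge1$, consider the inequality
\begin{equation}\label{eq:dom}
\big(L^{k+1}_\fb p\big)^2\le C\sum_{j=1}^k\big(L^j_\fb p\big)^2 .
\end{equation}

\begin{definition}[Domination]
The template $p$ is \emph{dominated at order $k$} if the following
sentence is true:
\[
\Delta_k\define\forall\uu\,\forall\rho\,\exists C\,\forall\xx.\,
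\big(\|\xx\|^2\le\rho^2\rightarrow\text{(\ref{eq:dom})}\big).
\]
\end{definition}

\begin{theorem}[Domination Theorem]\label{thm:dom}
Let $p$ be a template.
\begin{enumerate}
\item[(i)] $\Delta_k$ is true for $k=N_{p,\fb}$.
\item[(ii)] If $\Delta_k$ is true, then for all $\uu_0\in\RR^t$ and
$\xx_0\in\RR^n$ the rank $\gamma_{p_{\uu_0},\fb}(\xx_0)$ is either
infinite or at most $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $L^{k+1}_\fb p=\sum_{j=1}^k g_jL^j_\fb p$. By the
Cauchy--Schwarz inequality, we may take for $C$ the maximum of
$\sum_j g_j(\uu,\xx)^2$ over $\|\xx\|\le|\rho|$.

(ii) Put $V=p_{\uu_0}$, and suppose its rank $m$ at $\xx_0$ satisfies
$k<m<\infty$. Let $c=L^m_\fb V(\xx_0)\ne0$, and let $\xx(s)$ be the
trajectory from $\xx_0$. By (\ref{eq:chain}) and Taylor's formula, as
$s\to0^+$,
\[
L^j_\fb V(\xx(s))=\big(c+o(1)\big)\frac{s^{m-j}}{(m-j)!}
\qquad(1\le j\le m).
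\]
In particular $L^{k+1}_\fb V(\xx(s))\ne0$ for small $s>0$. Apply
$\Delta_k$ with $\uu=\uu_0$ and $\rho=\|\xx_0\|+1$, and divide
(\ref{eq:dom}) at $\xx(s)$ by its left side. For small $s>0$ this gives
\[
1\le C\sum_{j=1}^k
\left(\frac{L^j_\fb V(\xx(s))}{L^{k+1}_\fb V(\xx(s))}\right)^{2}
=O(s^2),
\]
a contradiction.
\end{proof}

Let $K_{p,\fb}$ be the least $k\ge1$ for which $\Delta_k$ is true. By
(i) it exists, and $K_{p,\fb}\le N_{p,\fb}$.

\subsection{Soundness and Completeness}

For $M\ge1$ define
\[
\tau_M\define\bigvee_{i=1}^M
\Big(L^i_\fb p<0\wedge\bigwedge_{j=1}^{i-1}L^j_\fb p=0\Big),
\]
where an empty conjunction is true, and
\begin{align*}
\Phi_M\define{}& p(\uu,\oo)=0\\
&\wedge\ \forall\xx.\,\big(0<\|\xx\|^2<r^2\rightarrow p(\uu,\xx)>0\big)\\
&\wedge\ \forall\xx.\,\big(0<\|\xx\|^2<r^2\rightarrow\tau_M\big).
\end{align*}
For $M=N_{p,\fb}$, this is exactly the formula $\phi_{p,\fb}$ of
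\cite[Theorem~20]{LZZ}.

\begin{theorem}[Main Result]\label{thm:main}
Let $\dot\xx=\fb(\xx)$ be a PDS with $\fb(\oo)=\oo$, and let
$p\in\RR[\uu,\xx]$. Let $M=N_{p,\fb}$, or more generally let $M$ be any
integer with $M\ge K_{p,\fb}$. Then for all $\uu_0\in\RR^t$ and
$r_0>0$, the polynomial $p_{\uu_0}$ is an RLF in $\mathcal B(\oo,r_0)$
if and only if
\[
(\uu_0,r_0)\in\QE(\Phi_M).
\]
\end{theorem}

\begin{proof}
At $(\uu_0,\xx)$, the formula $\tau_M$ says that
$\xx\in\Trans_{p_{\uu_0},\fb}$ and that the rank at $\xx$ is at most
$M$. The second clause follows from the first, by
Theorem~\ref{thm:dom}(ii) with $k=K_{p,\fb}$. Hence the three conjuncts
of $\Phi_M$ at $(\uu_0,r_0)$ are conditions (a), (b) and (c) of
Definition~\ref{dfn:rlf} for $U=\mathcal B(\oo,r_0)$.
\end{proof}

\noindent\textbf{Remark.}
The statement in \cite{LZZ} has $r_0\in\RR$, but balls are defined
there only for positive radii, so $r_0>0$ is no restriction. The
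formula depends only on $r^2$, and for $r_0<0$ it describes
$\mathcal B(\oo,|r_0|)$.

An RLF in $U$ remains an RLF in any ball about $\oo$ contained in $U$.
So every polynomial RLF is obtained from Theorem~\ref{thm:main} as $p$
runs through the general polynomials of degree $1,2,\ldots$. This is
completeness in the sense of \cite{LZZ}.

\subsection{Implementation}

Theorem~\ref{thm:main} allows arbitrary real coefficients. For
computation we assume that they are real algebraic.

\begin{algorithm}[ht]
\caption{All RLFs in a Template}\label{alg:all}
\KwIn{$\fb$ with $\fb(\oo)=\oo$ and a template $p$, both with real
algebraic coefficients}
\KwOut{a quantifier-free formula in $(\uu,r)$}
$k:=1$\;
\While{$\Delta_k$ is false}{$k:=k+1$\;}
\Return a quantifier-free equivalent of $r>0\wedge\Phi_k$\;
\end{algorithm}

Each step of Algorithm~\ref{alg:all} is effective by
Theorem~\ref{thm:tarski}, and the loop ends at $k=K_{p,\fb}$. By
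Theorem~\ref{thm:main}, the output holds at $(\uu_0,r_0)$ exactly when
$r_0>0$ and $p_{\uu_0}$ is an RLF in $\mathcal B(\oo,r_0)$. Thus we
obtain the solution set of \cite{LZZ} with no ideal membership test. We
do not compute the number $N_{p,\fb}$ itself, since its value is no
longer needed.

\section{Examples}\label{sec:example}

The first example shows that $K_{p,\fb}$ and $N_{p,\fb}$ can coincide.

\begin{example}
Take $\fb=(-x+y^2,-xy)$ and the function $p=x^2+y^2$ found in
\cite[Example~22]{LZZ}. Then
\begin{align*}
L^1_\fb p&=-2x^2,\qquad L^2_\fb p=4x^2-4xy^2,\\
L^3_\fb p&=-8x^2+12xy^2+8x^2y^2-4y^4 .
\end{align*}
Hence $p$ is an RLF in $\RR^2$, with rank $1$ where $x\ne0$ and rank
$3$ where $x=0\ne y$. Theorem~\ref{thm:dom}(ii) gives $K_{p,\fb}\ge3$.
The three derivatives generate $\langle x^2,xy^2,y^4\rangle$. This
ideal contains the Lie derivatives of $x^2$, $xy^2$, $x^2y^2$ and
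$y^4$, and hence $L^4_\fb p$. Therefore $K_{p,\fb}=N_{p,\fb}=3$.

Here $L^1_\fb p=0$ implies $L^2_\fb p=0$, although rank $3$ occurs. So
(\ref{eq:dom}) cannot be weakened to an inclusion of zero sets.
\end{example}

The second example shows that the two orders can be far apart, even for
a fixed linear system in the plane.

\begin{example}
Take $\fb=(-x,-2y)$ and $p=(x^2+u^2y^2)^d$ with $d\ge1$. For
$0\le i\le d$ put
\[
q_i=\binom di u^{2i}x^{2d-2i}y^{2i}\ge0,\qquad\lambda_i=2d+2i .
\]
Then $L^j_\fb p=\sum_i(-\lambda_i)^jq_i$, so
$0\le L^2_\fb p\le-4d\,L^1_\fb p$. Thus $\Delta_1$ holds with
$C=16d^2$, and $K_{p,\fb}=1$. The output of Algorithm~\ref{alg:all} is
equivalent to $u\ne0\wedge r>0$.

On the other hand, suppose that
$L^{k+1}_\fb p\in\langle L^1_\fb p,\ldots,L^k_\fb p\rangle$ for some
$k\le d$. Setting $u=1$ and keeping the terms of degree $2d$ gives a
non-trivial real linear relation among
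$L^1_\fb p,\ldots,L^{d+1}_\fb p$ at $u=1$. This is impossible: the
$\lambda_i$ are distinct and non-zero, so the Vandermonde-type matrix
$\big((-\lambda_i)^j\big)_{0\le i\le d,\,1\le j\le d+1}$ is invertible.
Hence $N_{p,\fb}\ge d+1$.
\end{example}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have proved the main theorem of \cite{LZZ} for all polynomial
systems with an equilibrium at the origin and all polynomial templates.
The proof uses one inequality between Lie derivatives. Hilbert's
theorem provides it, Taylor's formula turns it into a rank bound, and
for real algebraic coefficients Tarski's procedure recognizes it.

The gain is in the proof and in the length of the final formula. We
make no claim about running time: $\Delta_k$ has alternating
quantifiers, and deciding it may cost more than a Gr\"obner basis
computation. Any proof of $\Delta_k$ justifies stopping at order $k$,
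so it would be worth studying cheap certificates for (\ref{eq:dom}),
such as sums of squares.

\end{document}
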